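# The radius of convergence of Brent's and Brown's methods for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brent's methods for $n$ nonlinear equations are orthogonal counterparts of Brown's elimination method. We ask how close to a nonsingular zero they must be started when the Jacobian is Lipschitz continuous in the Euclidean norm. Distances are scaled so that Newton's method has worst-case radius of convergence $2/3$. With exact derivatives or sufficiently small difference steps, the radius for Brent's methods has exact order $1/\log n$, whatever the number of refinement sweeps. If the basic method takes the equations in a new random order at each iteration, its radius for any fixed probability of success has exact order $1/\log\log n$. With exact derivatives, the worst asymptotic error constant of the basic method is asymptotic to $(\log n)/(\pi\sqrt2)$, and the radius for Brown's method with the usual pivoting is $4^{-n}$ up to a polynomial factor.

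## 1. Introduction

Let $S\subset R^n$ be an open ball with center $\mathbf x^*$. Let $\mathbf f:S\to R^n$ be differentiable, with $\mathbf f(\mathbf x^*)=\mathbf 0$, and suppose that its Jacobian satisfies

$$\|J(\mathbf x^*)^{-1}\|\le\beta,\qquad \|J(\mathbf x)-J(\mathbf y)\|\le M\|\mathbf x-\mathbf y\|\quad(\mathbf x,\mathbf y\in S).\tag{1}$$

Norms are Euclidean or spectral. We call $\mathbf f$ *admissible* if $S$ has radius $1/(\beta M)$. The *radius of convergence* $r_n$ of a method is the largest $r\le1$ such that the method converges to $\mathbf x^*$, without dividing by zero or leaving $S$, whenever $\mathbf f$ is admissible and $\beta M\|\mathbf x_0-\mathbf x^*\|<r$. For Newton's method $r_n=2/3$ in every dimension (Rheinboldt (1978), Traub and Woźniakowski (1979)).

The method of Brown (1969) and the methods $T_k$ of Brent (1973) linearize one equation at a time. Starting from $\mathbf y_1=\mathbf x_i$, they linearize $f_j$ at $\mathbf y_j$ and move to a point $\mathbf y_{j+1}$ at which the first $j$ linearizations vanish. We call the $n$ steps a *sweep*. Brown chooses $\mathbf y_{j+1}$ by Gaussian elimination, while Brent takes the point nearest to $\mathbf y_j$. Either way, about half the evaluations of the discrete Newton method are saved. However, the rows of the approximate Jacobian now come from $n$ different points. How much of Newton's radius does this cost, and does the choice of transformations matter?

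Brent's Theorem 2 proves convergence from sufficiently close starting points. Its proof allows the distance to $\mathbf x^*$ to grow at each step by a factor exceeding 3, so the neighborhood it supplies is exponentially small in $n$. The methods were later studied and generalized by Gay (1975), Moré and Cosnard (1979), Martínez (1979), and Abaffy, Galántai and Spedicato (1987); see the survey of Galántai and Spedicato (2007). We know of no result that determines how the radius depends on $n$.

In § 2 we give a quadratic system on which a sweep breaks down at distance $O(1/\log n)$ from the zero. Brent's methods are described in § 3. In §§ 4 and 5 we prove that, with exact derivatives and for every $k\ge1$,

$$\frac1{34+6\log n}\le r_n(T_k)\le\frac{\pi+o(1)}{\log n}.\tag{2}$$

Both bounds persist for sufficiently small difference steps. For $T_1$ we also find the leading term of the worst asymptotic error constant, and show that random reordering at each iteration replaces $\log n$ by $\log\log n$, and by nothing of smaller order. In § 6 we show that the radius for Brown's method is exponentially small. Thus orthogonal transformations, which were introduced for numerical stability and ease of proof, give an exponential advantage even in exact arithmetic. Some remaining questions are listed in § 7.

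Our main tool, Lemma 2, is a nonlinear version of the logarithmic bound for triangular truncation of matrices (Kwapień and Pełczyński (1970); for the constant $1/\pi$ see Angelos, Cowen and Narayan (1992)). Oswald (1994) applied that bound to the SOR method for linear systems, and Oswald and Zhou (2017) studied the effect of reordering. An improvement from $\log n$ to $\log\log n$ under random rearrangement occurs in the work of Bourgain (1989) on orthogonal series.

## 2. An illustration: a quadratic system

We begin with the standard example for triangular truncation. For $m\ge2$, let $K$ be the $m\times m$ matrix with

$$K_{jl}=\frac1{\pi(l-j-\frac12)}.$$

This is a Toeplitz matrix formed from the Fourier coefficients of $\mathrm ie^{\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|K\|\le1$. Let $\mathbf u=m^{-1/2}(1,\dots,1)^T$, and let $\mathbf u^{(j)}$ be $\mathbf u$ with its first $j$ components replaced by zero. Define $\mathbf v$ by $v_j=\mathbf e_j^TK\mathbf u^{(j)}$. Then

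$$\kappa:=\mathbf u^T\mathbf v=\frac1\pi\sum_{s=1}^{m-1}\frac{m-s}{m(s-\frac12)}\ge\frac1\pi\Big(\frac{m-1}m+\sum_{s=1}^{m-1}\frac{m-s}{ms}\Big)=\frac1\pi\sum_{s=1}^{m-1}\frac1s\ge\frac{\log m}\pi.\tag{3}$$

Consider the following $2m$ equations in $\mathbf p,\mathbf w\in R^m$:

$$\mathbf p=\mathbf 0,\qquad \mathbf g(\mathbf p,\mathbf w)=\mathbf w-(\mathbf u^T\mathbf w)K\mathbf p=\mathbf 0.$$

The Jacobian at the origin is $I$. The second derivative, applied to $\mathbf x=(\mathbf p,\mathbf w)$ and $\mathbf x'=(\mathbf p',\mathbf w')$, has norm at most

$$\|\mathbf w\|\,\|\mathbf p'\|+\|\mathbf w'\|\,\|\mathbf p\|\le\|\mathbf x\|\,\|\mathbf x'\|.\tag{4}$$

Hence (1) holds with $\beta=M=1$.

Take the equations in the order $p_1,g_1,\dots,p_m,g_m$, and start from $\mathbf p=\varepsilon\mathbf u$, $\mathbf w=\mathbf 0$. The step for $p_j$ sets that coordinate to zero. The step for $g_j$ does not move the point, but it records the gradient $\mathbf e_j-\varepsilon v_j\mathbf u$ with respect to $\mathbf w$. These gradients are the rows of $I-\varepsilon\mathbf v\mathbf u^T$, whose determinant is $1-\varepsilon\kappa$. The sweep therefore meets a zero pivot when $\varepsilon=1/\kappa\le\pi/\log m$.

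We shall see that no system behaves worse than this by more than a constant factor.

## 3. The orthogonal methods

Iteration $i$ of $T_k$ uses a step $h=h_i$ and an orthogonal matrix $Q_1$. Brent carries $Q_1$ over from the preceding iteration, but any choice will do here.

1. Put $\mathbf y_1=\mathbf x_i$, and carry out steps 2 and 3 for $j=1,\dots,n$.
2. Form the vector $\hat{\mathbf a}_j$ whose $l$th component is zero for $l<j$ and is $(f_j(\mathbf y_j+hQ_j\mathbf e_l)-f_j(\mathbf y_j))/h$ for $l\ge j$. Choose an orthogonal $P_j$ which fixes $\mathbf e_1,\dots,\mathbf e_{j-1}$ and satisfies $P_j^T\hat{\mathbf a}_j=s_j\mathbf e_j$ for a scalar $s_j$.
3. Put $Q_{j+1}=Q_jP_j$, $\mathbf q_j=Q_{j+1}\mathbf e_j$, and $\mathbf y_{j+1}=\mathbf y_j-f_j(\mathbf y_j)\mathbf q_j/s_j$.
4. Perform $k-1$ refinement sweeps
$$\mathbf z_{j+1}=\mathbf z_j-f_j(\mathbf z_j)\mathbf q_j/s_j\qquad(j=1,\dots,n),\tag{5}$$
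each starting where the preceding sweep ended. The last point computed is $\mathbf x_{i+1}$.

The first sweep also has the form (5), with $\mathbf z_j=\mathbf y_j$. We write $h=0$ when exact directional derivatives are used, and $r_n(T_k)$ refers to this case.

The method $T_1^{\rm ran}$ is $T_1$ with the equations put in an independent, uniformly random order at each iteration. We assume that $h$, $Q_1$ and the $P_j$ are chosen by fixed rules from the data already computed.

Let $\mathbf a_j$ be the vector whose component along $Q_j\mathbf e_l$ is that of $\nabla f_j(\mathbf y_j)$ for $l<j$, and is the difference quotient of step 2 for $l\ge j$. The vectors $\mathbf q_j$ are orthonormal, and

$$\mathbf a_j\in\operatorname{span}(\mathbf q_1,\dots,\mathbf q_j),\qquad \mathbf a_j^T\mathbf q_j=s_j,\qquad \|\mathbf a_j-\nabla f_j(\mathbf y_j)\|\le\tfrac12M|h|\sqrt n.\tag{6}$$

Since the steps of a sweep are mutually orthogonal,

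$$\|\mathbf z_j-\mathbf z_l\|^2=\|\mathbf z_j-\mathbf z_1\|^2-\|\mathbf z_l-\mathbf z_1\|^2\qquad(l\le j).\tag{7}$$

## 4. Local convergence theorems

**Theorem 1.** *Suppose that $\mathbf f(\mathbf x^*)=\mathbf 0$, that (1) holds on the ball of radius $3\varepsilon$ about $\mathbf x^*$, that $\|\mathbf x_0-\mathbf x^*\|\le\varepsilon$, and that $n|h_i|\le\varepsilon$ for all $i$. If*

$$\beta M\varepsilon\le\frac1{34+6\log n},\tag{8}$$

*then, for every $k\ge1$, $T_k$ is well-defined and converges to $\mathbf x^*$. More precisely,*

$$\|\mathbf x_{i+1}-\mathbf x^*\|\le(\tfrac43\eta_i)^k\,\|\mathbf x_i-\mathbf x^*\|,$$

*where $\eta_i=\beta M\big((16+3\log n)\|\mathbf x_i-\mathbf x^*\|+n|h_i|\big)\le\frac12$.*

**Theorem 2.** *Let $0<\delta<1$ and $b=\lceil\log_2(4n(n+1)/\delta)\rceil$. Make the assumptions of Theorem 1, with (8) replaced by*

$$\beta M\varepsilon\le\frac1{52+6\log b}.$$

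*Then, with probability at least $1-\delta$, $T_1^{\rm ran}$ is well-defined and converges to $\mathbf x^*$.*

Neither theorem involves $\|J(\mathbf x^*)\|$. If $h_i=O(\|\mathbf x_i-\mathbf x^*\|)$, Theorem 1 recovers Brent's order $k+1$. A computable choice of such steps is given after its proof.

The methods are unaffected by replacing $\mathbf f(\mathbf x)$ with $\beta^2M\,\mathbf f(\mathbf x^*+\mathbf x/(\beta M))$ and scaling the steps accordingly. For the rest of this section we therefore take $\mathbf x^*=\mathbf 0$ and $\beta=M=1$.

**Lemma 1.** *Suppose that a sweep has reached $\mathbf z_j$, with $j\le n$. Let $A$ have rows $\mathbf a_1^T,\dots,\mathbf a_j^T$, let $\rho_l=\mathbf a_l^T\mathbf z_l-f_l(\mathbf z_l)$ for $l\le j$, and let $d_j$ be the distance from $\mathbf 0$ to $V_j=\{\mathbf z:A\mathbf z=\boldsymbol\rho\}$. If $A$ is within $\frac14$ in norm of the first $j$ rows of $J(\mathbf 0)$, then $s_j\ne0$ and*

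$$d_j\le\tfrac43\|\boldsymbol\rho\|,\qquad \|\mathbf z_{j+1}\|^2\le\|\mathbf z_1\|^2+d_j^2,\qquad \|\mathbf z_{j+1}-\mathbf z_1\|\le\|\mathbf z_1\|+d_j.$$

*If also $j=n$, then $\|\mathbf z_{n+1}\|=d_n$.*

*Proof.* All $j$ singular values of $A$ are at least $\frac34$. Thus its rows are independent, $s_j\ne0$ by (6), and its pseudoinverse satisfies $\|A^+\|\le\frac43$.

For $l\le j$, (5) and (6) give $\mathbf a_l^T(\mathbf z_{j+1}-\mathbf z_l)=-f_l(\mathbf z_l)$, so $\mathbf z_{j+1}\in V_j$. Also $\mathbf z_{j+1}-\mathbf z_1$ lies in the row space of $A$. Hence

$$\mathbf z_{j+1}=A^+\boldsymbol\rho+(I-A^+A)\mathbf z_1.\tag{9}$$

The two terms are orthogonal and $\|A^+\boldsymbol\rho\|=d_j$. The assertions follow. ∎

Each row of $A$, and each component of $\boldsymbol\rho$, comes from a different point. Estimating them separately would lose a factor $\sqrt n$. To do better, we use (7). Call a sequence $F_1,\dots,F_b$ of vectors or matrices a *$D$-chain* if there are *times* $0\le t_1\le\dots\le t_b\le1$ such that

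$$\|F_j-F_l\|^2\le D^2|t_j-t_l|\quad\text{for all }j,l.$$

Put $\lambda(b)=\pi^{-1}\log b+\frac32$. The next proof adapts Bernstein's argument for the absolute convergence of Fourier series (Zygmund (1959, Chap. VI)) at the critical exponent $\frac12$. A logarithm arises similarly in the inequality of Young (1936).

**Lemma 2.** *Let $F_1,\dots,F_b$ be a $D$-chain of matrices with $n$ rows. Let $\Pi_1,\dots,\Pi_b$ be the coordinate projections belonging to a partition of $\{1,\dots,n\}$. Then*

$$\Big\|\sum_{j=1}^b\Pi_jF_j\Big\|\le\max_j\|F_j\|+\lambda(b)D.$$

*Proof.* After multiplying on the right by a unit vector, we may assume that the $F_j$ are vectors. Let $N=2b$ and $\omega=e^{2\pi\mathrm i/N}$, and set $F_j=F_b$ for $j>b$. Extend $\Delta_j=F_{j+1}-F_j$ $(1\le j\le N)$ with period $N$, and write its Fourier expansion as

$$\Delta_j=\mathbf c_0+\sum_{r=1}^{N-1}(\omega^r-1)\omega^{rj}\mathbf c_r.$$

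Then $\|\mathbf c_0\|\le D/N$. If $\bar F$ is the mean of $F_1,\dots,F_N$, then

$$F_j=\bar F+\big(j-\tfrac{N+1}2\big)\mathbf c_0+\sum_{r=1}^{N-1}\omega^{rj}\mathbf c_r\qquad(1\le j\le N),$$

since the two sides have the same differences and the same mean. Each matrix $\sum_{j\le b}\omega^{rj}\Pi_j$ is unitary, so

$$\Big\|\sum_j\Pi_jF_j\Big\|\le\max_j\|F_j\|+\tfrac12D+\sum_{r=1}^{N-1}\|\mathbf c_r\|.\tag{10}$$

Let $1\le s\le b$. Since $\Delta_b=\dots=\Delta_N=0$, a sum of $s$ consecutive $\Delta_j$ is a single difference of two members of the chain. Its squared norm is at most $D^2$ times the sum of the corresponding increments $t_{j+1}-t_j$. Each increment occurs in $s$ of the $N$ such sums. Parseval's identity therefore gives

$$4N\sum_{r=1}^{N-1}\sin^2(\pi rs/N)\,\|\mathbf c_r\|^2\le sD^2.$$

The left side is unchanged when $s$ is replaced by $N-s$. Divide it by $\sin^2(\pi s/N)$ and sum over $1\le s<N$. Parseval's identity for the indicator of $r$ consecutive residues shows that

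$$\sum_{s=1}^{N-1}\frac{\sin^2(\pi rs/N)}{\sin^2(\pi s/N)}=r(N-r).$$

Using $\csc^2x\le1+x^{-2}$ on $(0,\pi/2]$, we obtain

$$4N\sum_{r=1}^{N-1}r(N-r)\|\mathbf c_r\|^2\le2D^2\sum_{s=1}^b\frac s{\sin^2(\pi s/N)}\le\frac{2D^2N^2}{\pi^2}(\log b+3.5).$$

Also $\sum_{r=1}^{N-1}1/(r(N-r))\le2(\log b+1.7)/N$. By the Cauchy–Schwarz inequality,

$$\sum_{r=1}^{N-1}\|\mathbf c_r\|\le\frac D\pi(\log b+2.6),$$

and the result follows from (10). ∎

For a random order, the chain itself depends on the equations chosen so far. We handle this by the trace method of Ahlswede and Winter (2002).

**Lemma 3.** *Let $\sigma$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $D$ be a constant. Let $F_1,\dots,F_n$ be a $D$-chain of matrices with $n$ rows and at most $n$ columns, where $F_j$ and its time $t_j$ depend only on $\sigma(1),\dots,\sigma(j-1)$. For each integer $b\ge1$, with probability at least $1-n(n+1)2^{-b}$,*

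$$\Big\|\sum_j\mathbf e_{\sigma(j)}\mathbf e_{\sigma(j)}^TF_j\Big\|\le\max_j\|F_j\|+(\lambda(b)+1)D.$$

*Proof.* We may assume $D>0$. Partition $[0,1]$ into $b$ intervals of equal length. Let $j'$ be the first index whose time lies in the same interval as $t_j$, and write $F_j=F_{j'}+G_j$. There are at most $b$ indices $j'$, so by Lemma 2 the terms $F_{j'}$ contribute at most $\max\|F_j\|+\lambda(b)D$.

The matrix $G_j$ depends only on $\sigma(1),\dots,\sigma(j-1)$, and $\|G_j\|^2\le D^2/b$. Put

$$X_j=\frac b{D^2}G_j^T\mathbf e_{\sigma(j)}\mathbf e_{\sigma(j)}^TG_j,\qquad Y_j=X_1+\dots+X_j.$$

Then $0\preceq X_j\preceq I$, so $2^{X_j}\preceq I+X_j$. Given the earlier choices, $\sigma(j)$ is uniform on $n-j+1$ indices, so the conditional expectation of $X_j$ is at most $I/(n-j+1)$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It gives

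$$\mathbb E\operatorname{tr}2^{Y_j}\le\Big(1+\frac1{n-j+1}\Big)\mathbb E\operatorname{tr}2^{Y_{j-1}},$$

and hence $\mathbb E\operatorname{tr}2^{Y_n}\le n(n+1)$. By Markov's inequality, $\|Y_n\|\le b$ with the stated probability. The contribution of the terms $G_j$ has squared norm $D^2\|Y_n\|/b$, which is then at most $D^2$. ∎

**Lemma 4.** *Suppose that (1) holds on the ball of radius $3\varepsilon$, that $\alpha=\|\mathbf x_i\|\le\varepsilon$, and that $|h|\le\varepsilon$.*

(a) *If $\eta=(16+3\log n)\alpha+n|h|\le\frac12$, then each sweep of iteration $i$ of $T_k$ is well-defined and satisfies $\|\mathbf z_{n+1}\|\le\frac43\eta\|\mathbf z_1\|$.*

(b) *If instead $\eta=(25+3\log b)\alpha+n|h|\le\frac12$ for an integer $b\ge1$, then the same conclusion holds for $T_1^{\rm ran}$ with probability at least $1-2n(n+1)2^{-b}$.*

*Proof.* We prove (a) by induction on the sweeps, together with the bounds

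$$\|\mathbf z_j\|\le\sqrt2\,\zeta,\qquad\|\mathbf z_j-\mathbf z_1\|\le2\zeta,\qquad\text{where }\zeta=\|\mathbf z_1\|.\tag{11}$$

The induction gives $\zeta\le\alpha$. Let $\nu\le n$ be the largest index such that $\mathbf z_1,\dots,\mathbf z_\nu$ exist and satisfy (11). Define the stopped sequences

$$\tilde{\mathbf z}_j=\mathbf z_{\min(j,\nu)},\qquad\tilde{\mathbf y}_j=\mathbf y_{\min(j,\nu)}\qquad(1\le j\le n).$$

The $\tilde{\mathbf y}_j$ satisfy (11) with $\alpha$ in place of $\zeta$, either because this is the first sweep or by induction. In particular, the evaluations made in the first $\nu$ steps lie in the given ball. Put

$$t_j=\frac{\|\tilde{\mathbf y}_j-\mathbf y_1\|^2}{4\alpha^2},\qquad t_j'=\frac{\|\tilde{\mathbf z}_j-\mathbf z_1\|^2}{4\zeta^2},$$

reading $0/0$ as $0$. By (7) and (11), both sequences are nondecreasing and lie in $[0,1]$.

By (1) and (7), the matrices $J(\tilde{\mathbf y}_j)-J(\mathbf 0)$ form a $2\alpha$-chain with times $t_j$. Their norms are at most $\sqrt2\,\alpha$.

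Next consider the vectors $F_j=J(\tilde{\mathbf y}_j)\tilde{\mathbf z}_j-\mathbf f(\tilde{\mathbf z}_j)$. We have

$$\|F_j\|\le\|\tilde{\mathbf y}_j\|\,\|\tilde{\mathbf z}_j\|+\tfrac12\|\tilde{\mathbf z}_j\|^2\le3\alpha\zeta.$$

On the segment joining $\tilde{\mathbf z}_l$ to $\tilde{\mathbf z}_j$, the Jacobian is within $2\sqrt2\,\alpha$ of $J(\tilde{\mathbf y}_l)$. Thus

$$\begin{aligned}\|F_j-F_l\|&\le\sqrt2\,\zeta\|\tilde{\mathbf y}_j-\tilde{\mathbf y}_l\|+2\sqrt2\,\alpha\|\tilde{\mathbf z}_j-\tilde{\mathbf z}_l\|\\&=2\sqrt2\,\alpha\zeta\big(|t_j-t_l|^{1/2}+2|t'_j-t'_l|^{1/2}\big).\end{aligned}$$

By concavity of the square root, the $F_j$ form a $6\sqrt2\,\alpha\zeta$-chain with times $(t_j+2t_j')/3$.

Apply Lemma 2 to both chains with $\Pi_j=\mathbf e_j\mathbf e_j^T$, retain the first $\nu$ rows, and add the difference errors bounded in (6). With $A$ and $\boldsymbol\rho$ as in Lemma 1 for $j=\nu$, the distance from $A$ to the first $\nu$ rows of $J(\mathbf 0)$ is at most

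$$(\sqrt2+2\lambda(n))\alpha+\tfrac12n|h|\le\tfrac12\eta\le\tfrac14,$$

and

$$\|\boldsymbol\rho\|\le(3+6\sqrt2\,\lambda(n))\alpha\zeta+\frac{n|h|\zeta}{\sqrt2}\le\eta\zeta.$$

By Lemma 1, $d_\nu\le\frac43\eta\zeta\le\zeta$, and $\mathbf z_{\nu+1}$ exists and satisfies (11). Hence $\nu=n$, and (a) follows.

In (b) there is only one sweep. The stopped point $\tilde{\mathbf y}_j=\tilde{\mathbf z}_j$ is determined by the first $j-1$ equations chosen, so Lemma 3 applies to both chains. Outside two exceptional events, the preceding argument holds with $\lambda(b)+1$ in place of $\lambda(n)$. Since $3+6\sqrt2(\lambda(b)+1)\le25+3\log b$, this proves (b). ∎

*Proof of Theorem 1.* If $\|\mathbf x_i\|\le\varepsilon$, then $\eta_i\le(17+3\log n)\varepsilon\le\frac12$. Lemma 4(a) gives the stated estimate, and in particular $\|\mathbf x_{i+1}\|\le\frac23\|\mathbf x_i\|$. The theorem follows by induction. ∎

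A suitable step is Brent's step divided by $2n$, namely $h_{i+1}=-f_1(\mathbf x_{i+1})/(2ns_1)$. To see this, let $\gamma=\|\nabla f_1(\mathbf 0)\|\ge1$. Then $|s_1|=\|\mathbf a_1\|\ge\gamma-\frac14$ and $|f_1(\mathbf x_{i+1})|\le(\gamma+\frac12)\|\mathbf x_{i+1}\|$, so $n|h_{i+1}|\le\|\mathbf x_{i+1}\|$. As in Brent's algorithm, a zero value is replaced by a sufficiently small one.

*Proof of Theorem 2.* Suppose that $\|\mathbf x_i\|\le(\frac23)^i\varepsilon$. Apply Lemma 4(b), conditionally on the earlier iterations, with $b+i$ in place of $b$. This is permissible because

$$(25+3\log(b+i))(\tfrac23)^i\varepsilon+\varepsilon\le(26+3\log b)\varepsilon\le\tfrac12.$$

Except with probability $2n(n+1)2^{-b-i}$, we obtain $\|\mathbf x_{i+1}\|\le(\frac23)^{i+1}\varepsilon$. These probabilities sum to at most $\delta$. ∎

## 5. Sharpness of the bounds

In this section $h=0$. The breakdown in § 2 occurred at a special starting point, and with a zero residual. We now show that a genuine failure is possible at the same distance. Call $\mathbf f:R^n\to R^n$ *standard* if it is infinitely differentiable, $\mathbf f(\mathbf 0)=\mathbf 0$, $J(\mathbf 0)=I$, and (1) holds on all of $R^n$ with $M=1$.

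**Theorem 3.** *Let $n\ge5$, $m=\lfloor(n-1)/2\rfloor$, $r>\pi\sqrt{1+1/m}/\log m$, and $R>0$. There are a standard $\mathbf f$ and a point $\mathbf x_0$ of norm $r$ such that, for every $k$, the first iterate of $T_k$ is a nonsingular zero of $\mathbf f$ with norm greater than $R$.*

**Theorem 4.** *Let $R>0$. For each sufficiently large $n$ there are a standard $\mathbf f$ and a point $\mathbf x_0$ of norm $(\pi+o(1))/\log\log n$ such that the first iterate of $T_1^{\rm ran}$ has norm greater than $R$ with probability $1-o(1)$.*

**Theorem 5.** *Let $\mathbf x^+$ be the result of one iteration of $T_1$ from $\mathbf x$, and let*

$$C_n=\sup_{\mathbf f\ {\rm admissible}}\ \limsup_{\mathbf x\to\mathbf x^*}\frac{\|\mathbf x^+-\mathbf x^*\|}{\beta M\|\mathbf x-\mathbf x^*\|^2}.$$

*Then $C_n\le(\log n)/(\pi\sqrt2)+2$, and $C_n\sim(\log n)/(\pi\sqrt2)$ as $n\to\infty$.*

Theorems 1 and 3 give (2). Theorems 3 and 4 use the same construction, with $K,\mathbf u,\mathbf v,\kappa$ as in § 2. Given $r>\sqrt{1+1/m}/\kappa$, put

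$$a=\frac r{\sqrt{m+1}},\qquad\mu_0=\frac1{a\kappa\sqrt m}<1.$$

The unknowns are $\mathbf p\in R^{m+1}$ and finitely many *cells*. Each cell has its own vector $\mathbf w\in R^m$ and a *type* $\tau$, which is a permutation of $\{1,\dots,m+1\}$. Write $\mathbf p_\tau=(p_{\tau(1)},\dots,p_{\tau(m)})^T$. Let $\psi$ denote a smooth function, on the appropriate space, which equals 1 near the origin and vanishes outside the ball of radius $\frac12$. The equations are $\mathbf p=\mathbf 0$ and, for each cell,

$$\mathbf g=\mathbf w-\mu(\mathbf u^T\mathbf w)K\mathbf p_\tau+\gamma\,\psi(\mathbf p/a-\mathbf e_{\tau(m+1)})\,\mathbf e_m=\mathbf 0.\tag{12}$$

Estimate (4) remains valid when $\mathbf w$ denotes all the cells together, so the quadratic terms have second derivative of norm at most $\mu$. Fix $\gamma>0$ so small that the whole second derivative has norm at most $(1+\mu_0)/2$ for $0<\mu<\mu_0$. The system is then standard. Extra dimensions can be filled with equations $x_j=0$.

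Let $\mathbf x_0$ have $\mathbf p=(a,\dots,a)^T$ and all other coordinates zero, so that $\|\mathbf x_0\|=r$. Given an order of the equations, call a cell *aligned* if the relative order of its equations and those for $\mathbf p$ is

$$p_{\tau(1)},\ g_1,\ p_{\tau(2)},\ g_2,\ \dots,\ p_{\tau(m)},\ g_m,\ p_{\tau(m+1)}.$$

**Lemma 5.** *For all but finitely many $\mu\in(0,\mu_0)$, and for every order of the equations, the sweep from $\mathbf x_0$ has no zero pivot and ends with $\mathbf p=\mathbf 0$. The equations of an aligned cell are evaluated only where that cell has $\mathbf w=\mathbf 0$, and at the end of the sweep this cell has*

$$\|\mathbf w\|\ge\frac\gamma{\sqrt m\,(1-\mu/\mu_0)}.$$

*Proof.* We claim that the direction $\mathbf q$ for an equation $p_l=0$ is the corresponding coordinate vector, up to sign, and that the direction for an equation of a cell lies in the space of that cell.

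Suppose that this holds up to some step. Then $\mathbf p\in\{0,a\}^{m+1}$, so the last term of (12) has zero gradient. The claim is immediate if the next equation is $p_l=0$. If it belongs to a cell with $\mathbf w=\mathbf 0$, its gradient has no $\mathbf p$ component. A cell can leave $\mathbf w=\mathbf 0$ only when $\mathbf p=a\mathbf e_{\tau(m+1)}$. After that, its gradients may have components along $p_{\tau(1)},\dots,p_{\tau(m)}$, but these are earlier directions and are removed by the orthogonalization. This proves the claim.

The $\mathbf w$ components of the gradients recorded for a cell form a matrix $I-\mu\mathbf c\mathbf u^T$, where $\mathbf c$ belongs to a finite set independent of $\mu$. Excluding finitely many values of $\mu$ makes all these matrices nonsingular, and then no pivot vanishes.

In an aligned cell, $g_j$ is evaluated with $\mathbf p_\tau=a\sqrt m\,\mathbf u^{(j)}$. The residual is zero for $j<m$, so $\mathbf w$ remains zero until the step for $g_m$, whose residual is $\gamma$. After that step,

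$$(I-\mu a\sqrt m\,\mathbf v\mathbf u^T)\mathbf w=-\gamma\mathbf e_m.$$

Multiplication by $\mathbf u^T$ gives $(1-\mu/\mu_0)\mathbf u^T\mathbf w=-\gamma/\sqrt m$. Later steps do not change this cell. ∎

*Proof of Theorem 3.* By (3) the construction applies. Use a single aligned cell. The sweep ends at $(\mathbf 0,\mathbf w^*)$, and $\|\mathbf w^*\|\to\infty$ as $\mu\uparrow\mu_0$. Subtract

$$\mathbf w^*\psi\big((\mathbf w-\mathbf w^*)/\|\mathbf w^*\|\big)$$

from $\mathbf g$. This term vanishes near $\mathbf w=\mathbf 0$, so the sweep is unchanged. Its second derivative is $O(1/\|\mathbf w^*\|)$, so the system remains standard when $\mu$ is close to $\mu_0$.

Now $(\mathbf 0,\mathbf w^*)$ is a zero, and the Jacobian there is block triangular with identity diagonal blocks. The refinement sweeps do not move this point. ∎

This failure is stable. Each vector $\mathbf q_j/s_j$ depends continuously on the independent vectors $\mathbf a_1,\dots,\mathbf a_j$. By (6), and Theorem 1 applied at the new zero, $T_k$ converges to that zero from all starting points near $\mathbf x_0$, for all sufficiently small difference steps.

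*Proof of Theorem 4.* Use $m^{3m+1}$ cells of each type. This requires

$$n_m=m+1+(m+1)!\,m^{3m+2}$$

unknowns. Take the largest $m$ with $n_m\le n$, so that $\log m\sim\log\log n$, and put $r=\pi(1+1/m)/\log m$.

Generate the order by giving the equations independent uniform labels in $[0,1]$. With probability $1-O(1/m)$, the labels of the $m+1$ equations $p_l=0$ are at least $m^{-3}$ apart. Condition on such labels. Each cell whose type agrees with their order is then aligned with probability at least $m^{-3m}$, independently of the others. The probability that none is aligned is at most $e^{-m}$. Lemma 5, with $\mu$ close to $\mu_0$, completes the proof. ∎

*Proof of Theorem 5.* Normalize as in § 4, and take $\mathbf x$ near $\mathbf 0$. Put

$$\mathbf E(\mathbf y)=\mathbf f(\mathbf x^+)-\mathbf f(\mathbf y)-J(\mathbf y)(\mathbf x^+-\mathbf y),\qquad\theta_j=\|\mathbf y_j-\mathbf x^+\|^2.$$

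All the linearizations vanish at $\mathbf x^+$, so $f_j(\mathbf x^+)=\mathbf e_j^T\mathbf E(\mathbf y_j)$. The $\theta_j$ are nonincreasing, and $\|\mathbf E(\mathbf y_j)\|\le\theta_1/2$. From (1),

$$\|\mathbf E(\mathbf y)-\mathbf E(\mathbf y')\|\le\|\mathbf y-\mathbf y'\|\,\|\mathbf y-\mathbf x^+\|+\tfrac12\|\mathbf y-\mathbf y'\|^2.$$

Apply this on successively finer subdivisions of the segment from $\mathbf y_j$ to $\mathbf y_l$. The segment has squared length $|\theta_j-\theta_l|$, and the mean of $\|\mathbf y-\mathbf x^+\|^2$ on it is at most $(\theta_j+\theta_l)/2$. Hence

$$\|\mathbf E(\mathbf y_j)-\mathbf E(\mathbf y_l)\|^2\le\tfrac12|\theta_j^2-\theta_l^2|.$$

The vectors $\mathbf E(\mathbf y_j)$ thus form a $(\theta_1/\sqrt2)$-chain, and Lemma 2 gives

$$\|\mathbf f(\mathbf x^+)\|\le\big(\tfrac12+\lambda(n)/\sqrt2\big)\|\mathbf x^+-\mathbf x\|^2.$$

As $\mathbf x\to\mathbf 0$, we have $\|\mathbf x^+-\mathbf x\|\sim\|\mathbf x\|$ and $\|\mathbf x^+\|\le(1+o(1))\|\mathbf f(\mathbf x^+)\|$. This proves the upper bound.

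For the lower bound, let $B=\lceil\log n\rceil$ and $m=\lfloor n/(2B)\rfloor$. Take unknowns $\mathbf p^c,\mathbf w^c\in R^m$ for $c=1,\dots,B$, ordered by increasing $c$ and interleaved as in § 2. Let $\mathbf f(\mathbf x)=\mathbf x-\Phi(\mathbf x)$, where the $\mathbf w^c$ block of $\Phi$, for $c<B$, is

$$\ell_c(\mathbf p)\,K(I-\mathbf u\mathbf u^T)\mathbf p^c,\qquad\ell_c(\mathbf p)=(B-c)^{-1/2}\sum_{c'>c}\mathbf u^T\mathbf p^{c'},$$

and all other components of $\Phi$ vanish. Split each $\mathbf p^c$ into its parts parallel and perpendicular to $\mathbf u$. Then $|\ell_c(\mathbf p)|\le\|\mathbf p_\parallel\|$, so the second derivative is bounded by

$$\|\mathbf p_\parallel\|\,\|\mathbf p'_\perp\|+\|\mathbf p'_\parallel\|\,\|\mathbf p_\perp\|\le\|\mathbf p\|\,\|\mathbf p'\|.$$

Thus $\mathbf f$ is standard.

Start from $\mathbf p^c=\varepsilon B^{-1/2}\mathbf u$ for all $c$, with all other coordinates zero, and let $\varepsilon\to0$. By (9), $\mathbf y_j$ is within $O(\varepsilon^2)$ of the starting point with its first $j-1$ coordinates set to zero. Since $\rho_j=-\Phi_j(\mathbf y_j)$, we have $x_j^+=-\Phi_j(\mathbf y_j)+O(\varepsilon^3)$. Up to this error, the $\mathbf w^c$ block of $\mathbf x^+$ has components

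$$-\varepsilon^2\frac{\sqrt{B-c}}B\Big(v_j-\frac{m-j}m(K\mathbf u)_j\Big).$$

The vector in parentheses has norm at least $\kappa-1$. Summing over $c$ and using (3), we obtain

$$C_n\ge(\kappa-1)\sqrt{\frac{B-1}{2B}}\ge(1-o(1))\frac{\log n}{\pi\sqrt2}.\qquad∎$$

## 6. A comparison with Brown's method

With exact derivatives, a sweep of Brown's method may be written as follows. Initially all indices $l$ are *free*, and $\mathbf b_l=\mathbf e_l$. At step $j$, compute $c_l=\nabla f_j(\mathbf y_j)^T\mathbf b_l$ for the free indices, and let $s$ be the first one that maximizes $|c_l|$. Put

$$\mathbf y_{j+1}=\mathbf y_j-f_j(\mathbf y_j)\mathbf b_s/c_s.$$

Remove $s$ from the free indices, and replace each remaining $\mathbf b_l$ by $\mathbf b_l-(c_l/c_s)\mathbf b_s$.

After step $j$, the point $\mathbf y_{j+1}$ lies in the flat $V_j$ on which the first $j$ linearizations vanish, and it agrees with $\mathbf y_1$ in the free coordinates. The remaining $\mathbf b_l$ span the directions of $V_j$, and their free coordinates form an identity matrix.

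**Theorem 6.** *For $n\ge6$, the radius of convergence of this method satisfies*

$$4^{-n-1}\le r_n\le2560\,n^4\,4^{-n}.$$

*Proof.* For the lower bound, normalize as in § 4 and let $\alpha=\|\mathbf y_1\|\le4^{-n-1}$. The multipliers have modulus at most 1, so $\|\mathbf b_l\|\le2^j$ after $j$ steps. If $0\le j<n$ and $V_j$ contains a point $\mathbf z$ with $\|\mathbf z\|\le\alpha$, then

$$\mathbf y_{j+1}=\mathbf z+\sum_{l\ {\rm free}}(\mathbf y_1-\mathbf z)_l\,\mathbf b_l,\qquad\text{so}\qquad\|\mathbf y_{j+1}\|\le3\alpha\,2^j\sqrt{n-j}.$$

If each of $V_0=R^n,V_1,\dots,V_{j-1}$ contains such a point, it follows that

$$\sum_{l\le j}\|\mathbf y_l\|^2\le4^{n+1}\alpha^2\le\alpha\le\tfrac1{16}.$$

The matrix of the first $j$ gradients is then within $\frac14$ of the first $j$ rows of $J(\mathbf 0)$. Also $|\rho_l|\le\frac12\|\mathbf y_l\|^2$, so $\|\boldsymbol\rho\|\le\alpha/2$. As in Lemma 1, the pivot is nonzero and $V_j$ passes within $2\alpha/3$ of the origin. By induction, the sweep stays in the unit ball and $\|\mathbf y_{n+1}\|\le2\alpha/3$.

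For the upper bound we adapt the example of pivot growth in Wilkinson (1965). Given $\varepsilon>0$, define $\xi_2=\theta_1=\varepsilon$ and

$$\theta_j=\theta_{j-1}+\xi_j^2,\qquad\xi_{j+1}=\xi_j+2^{j-2}\theta_j\qquad(2\le j<n).$$

Let $\phi_j(t)=\xi_j^2\sin^2(\pi t/(2\xi_j))$, and consider

$$f_1=x_1-x_2-\dots-x_n,\qquad f_j=2x_j-x_{j-1}-\phi_j(x_1)\quad(2\le j<n),\qquad f_n=x_1.$$

Since $|\phi_j''|<5$, we may take $M=5n$. If $\|J(\mathbf 0)\mathbf x\|\le1$, then successively $|x_1|,\dots,|x_{n-1}|\le1$ and $|x_n|\le n$. We may therefore take $\beta=2n$.

Start from $\varepsilon\mathbf e_n$. We claim that before step $j$, for $2\le j\le n$, the free indices are $j,\dots,n$, that

$$\mathbf b_l=\mathbf e_l+\sum_{i<j}2^{j-1-i}\mathbf e_i\qquad(l\ge j),$$

and that coordinates $1$ and $j-1$ of $\mathbf y_j$ are $\xi_j$ and $\theta_{j-1}$. This is immediate for $j=2$. If it holds for some $j<n$, then $\phi_j'(\xi_j)=0$ gives $c_j=1$ and $c_l=-1$ for $l>j$. Also $f_j(\mathbf y_j)=-\theta_j$. Thus $\mathbf y_{j+1}=\mathbf y_j+\theta_j\mathbf b_j$, and $\mathbf b_l$ becomes $\mathbf b_l+\mathbf b_j$. The claim follows.

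Put $\zeta_j=2^{j-1}\xi_j$. The recurrences give

$$\zeta_j\ge2^{2j-3}\varepsilon,\qquad\zeta_{j+1}\ge\zeta_j^2.$$

Choose $j_0=n-1-\lceil\log_2n\rceil\ge2$ and $\varepsilon=4^{2-j_0}\le256n^24^{-n}$. Then $\zeta_{j_0}\ge2$, so $\zeta_{n-1}\ge2^n$ and $\xi_{n-1}\ge4$. The sweep therefore leaves $S$. If it is continued, it also ends outside $S$, since its last point satisfies $2x_{n-1}-x_{n-2}=\xi_{n-1}^2\ge16$. Finally, $\beta M\varepsilon\le2560n^44^{-n}$. ∎

Table 1 collects the results. The evaluation counts are those of the difference versions, and the entry for $T_1^{\rm ran}$ refers to any fixed probability of success in $(0,1)$.

**Table 1.** *Cost per iteration and worst-case radius*

| Method | Component evaluations | Radius with exact derivatives |
|---|---|---|
| Newton | $n(n+1)$ | $2/3$ |
| $T_1^{\rm ran}$ | $n(n+3)/2$ | $\Theta(1/\log\log n)$ |
| $T_k$ | $n(n+2k+1)/2$ | $\Theta(1/\log n)$, uniformly in $k$ |
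| Brown | $n(n+3)/2$ | $4^{-n+O(\log n)}$ |

For example, when $n=50$ the radius exceeds $0.017$ for every $T_k$ and is less than $2\times10^{-20}$ for Brown's method. Since (2) is uniform in $k$, choosing $k$ for maximal efficiency changes the radius by at most a constant factor.

## 7. Some extensions and open problems

With exact derivatives, the logarithm can be removed at a small cost. A sweep applied to the affine function $\mathbf f(\mathbf x_i)+J(\mathbf x_i)(\mathbf y-\mathbf x_i)$ produces Newton's iterate. It needs one more directional derivative of each $f_j$, along $\mathbf y_j-\mathbf x_i$. Thus the loss in (2) is caused by moving the point of linearization, and not by computing only half of the Jacobian.

Several questions remain. We do not know whether $r_n(T_1)\log n$ has a limit; its limit points lie in $[1/6,\pi]$. We have not tried to find the weakest condition on the difference steps, and (2) is not claimed for Brent's step rule without the division by $2n$. Theorem 2 does not cover refinement sweeps, because their starting points depend on the whole permutation. Finally, it would be interesting to know whether some other choice of linearization points $\mathbf y_{j+1}\in V_j$ gives a radius independent of $n$.
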